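# Limiting behavior of affine scaling trajectories and dual estimates for convex conic programs with definable barriers and separable leading terms

Claude

*Autonomous unpublished manuscript*

We study the continuous trajectories of the primal affine scaling method for minimizing a $C^1$ convex function over an affine section of a convex cone. The scaling may come from any logarithmically homogeneous self-concordant barrier that is definable in an o-minimal expansion of the real exponential field. This includes the usual barriers of semidefinite, hyperbolic and exponential cone programming. We assume that an interior feasible point and an optimal solution exist, and that the nonlinear part of the objective has a separable leading term at that solution. This means that, modulo its constant directions, it is asymptotic to a sum of positive definite, definable, homogeneous $C^1$ functions of separate groups of variables. Convex quadratics, sums of convex analytic functions of linear forms, $\ell_p$ losses with $1<p<\infty$, and convex polynomials of degree at most six all qualify.

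Under these assumptions every trajectory is asymptotic, together with its derivative, to a barrier path in which each homogeneous term is multiplied by its degree. As a result, the trajectory and its dual estimates converge to relative interior points of the primal and dual optimal sets. Nondegeneracy, strict complementarity and boundedness of the optimal set are not needed. For the logarithmic barriers of the orthant and of strictly complementary semidefinite programs, the dual limit is the analytic center. In general it can depend on the starting point.

*Key words:* Interior-point methods, affine scaling, continuous trajectories, dual estimates, conic programming, self-concordant barriers, o-minimal structures.

## 1. Introduction

The primal affine scaling (PAS) algorithm is due to Dikin [6]. Adler and Monteiro [1] analyzed its weighted continuous trajectories for linear programs with an interior point and a nonempty bounded optimal set. With no nondegeneracy assumption, they proved that each trajectory converges to an optimal solution and that its dual estimates converge to the weighted center of the dual optimal face. Discrete counterparts on the orthant were obtained by Tsuchiya and Muramatsu [22] for linear objectives and, for a second-order variant of the method, by Monteiro and Tsuchiya [15] for convex quadratic objectives.

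The proof in [1] rests on the fact that a trajectory is the path of solutions of a family of barrier problems. For linear objectives this remains true for general barriers (Iusem, Svaiter and da Cruz Neto [12]; see also [2, 14]). Goldfarb and Scheinberg [8] studied such paths in semidefinite programming. Halická, de Klerk and Roos [11] and Graña Drummond and Peterzil [9] used real algebraic and o-minimal geometry to prove that central paths converge without strict complementarity.

For a nonlinear objective the trajectory is no longer a barrier path, and less is known. Alvarez, Bolte and Brahic [2] proved convergence of the objective values in the convex case. De Marchi, Malitsky and Taylor [5] give the rate $O(\ln t/t)$ for logarithmic barriers. The general theorems on convergence of the trajectory itself, in [2] and in Chen, Fan and So [4], need a kernel that is finite on the boundary, which excludes logarithmic barriers. On the orthant, Qian and Liao [18] proved that the PAS trajectory converges for every convex analytic objective with a bounded optimal set. For convex semidefinite programs, Qian, Liao and Sun [19] obtained optimality of accumulation points for a discrete method. Bolte and Pauwels [3] showed that smoothness and convexity alone do not force Hessian gradient trajectories to converge.

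Our purpose is to extend both the primal and the dual convergence theorems of [1] to nonlinear objectives on nonpolyhedral cones. We allow any definable logarithmically homogeneous self-concordant barrier, and any convex objective with a separable leading term (Assumptions 2.1 and 2.2). Suppose that this leading term is $\sum_j g_j$, with $g_j$ homogeneous of degree $d_j$. We show that the trajectory is asymptotic, in the local norm of the barrier, to the barrier path whose nonlinear part is $\sum_j d_jg_j$. The derivatives are asymptotic as well, and this gives convergence of the dual estimates themselves rather than of their time averages. To our knowledge, convergence of the dual estimates without strict complementarity is new even for convex quadratic semidefinite programs. Our class does not contain every convex analytic function, so on the orthant our results complement the primal result of [18].

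Section 2 defines the trajectories and the barrier path. Section 3 proves convergence of the trajectories and finds the limit of $t(f(x(t))-f^*)$. Section 4 treats the derivatives and the dual estimates. Section 5 identifies the limits as centers in two cases and shows that the dual limit can depend on the starting point. Section 6 discusses the assumptions.

## 2. The PAS trajectories and an associated barrier path

In this section we state our assumptions and construct the path with which the trajectories will be compared.

Let $K\subset\mathbb R^n$ be a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual cone. Consider the problem

$$\text{(P)}\qquad \min\{f(x);\ Ax=b,\ x\in K\},$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $C^1$, and $A$ has full row rank. Let $S_{\rm F}$ be the feasible set, $S_{\rm I}=S_{\rm F}\cap\operatorname{int}K$, $S_{\rm O}$ the optimal set and $f^*$ the optimal value. We write $z\equiv\tilde z$ when $z-\tilde z$ lies in the range of $A^{\rm T}$.

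Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. Thus $F$ is $C^3$ on $\operatorname{int}K$, tends to $\infty$ at the boundary, has a positive definite Hessian $H(x)$, and satisfies

$$F(\tau x)=F(x)-\nu\ln\tau,\qquad |\nabla^3F(x)[h,h,h]|\le2\|h\|_x^3 .$$

Here $\|h\|_x^2=h^{\rm T}H(x)h$. The dual norm is $\|\cdot\|_x^*$ and the Euclidean norm is $|\cdot|$. Put

$$s(x)=-\nabla F(x),\qquad D(\tilde x,x)=F(\tilde x)-F(x)+s(x)^{\rm T}(\tilde x-x).$$

We use the following standard facts ([17, Chapter 2], [16, Chapter 4]), in which $x\in\operatorname{int}K$ and $\delta=\|\tilde x-x\|_x$.

- **(F1)** $s(x)\in\operatorname{int}K^*$ and $s(x)^{\rm T}x=\nu$.
- **(F2)** $\|h\|_x\le s(x)^{\rm T}h$ for $h\in K$, and $\|z\|_x^*\le z^{\rm T}x$ for $z\in K^*$.
- **(F3)** If $\delta<1$, then $\tilde x\in\operatorname{int}K$ and $(1-\delta)^2H(x)\preceq H(\tilde x)\preceq(1-\delta)^{-2}H(x)$.
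- **(F4)** $D(\tilde x,x)\ge\delta-\ln(1+\delta)$ for all $\tilde x\in\operatorname{int}K$.

The word *definable* refers to a fixed o-minimal expansion of the real field with exponentiation. By Wilkie's theorem [23], the real exponential field itself is one. For a function $\psi$ of $t$ we write

$$\dot\psi=d\psi/dt,\qquad \psi'=t\dot\psi .$$

Besides closure under first-order definitions, we need two properties of definable objects [7].

- **(T1)** A bounded definable function $\psi$ on a half-line is $C^1$ for large $t$ and converges as $t\to\infty$. Moreover, $\psi'\to0$.
- **(T2)** If a definable family of sets $Q_t$ is nonempty for arbitrarily large $t$, then some definable curve lies in $Q_t$ for all large $t$.

The last part of (T1) holds because $\psi'$ is definable and so has a limit in $[-\infty,\infty]$. A nonzero limit would make $\psi$ unbounded.

**Assumption 2.1.** (a) The sets $S_{\rm I}$ and $S_{\rm O}$ are nonempty.

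(b) The barrier $F$ is definable.

Part (b) holds for $-\sum w_j\ln x_j$ with $w_j\ge1$, for $-\ln\det$, for the logarithmic barriers of all pointed hyperbolicity cones [10], and for the usual barriers of the exponential and power cones.

The *dual estimates* at $x\in S_{\rm I}$ are

$$y^{\rm E}(x)=(AH(x)^{-1}A^{\rm T})^{-1}AH(x)^{-1}\nabla f(x),\qquad z^{\rm E}(x)=\nabla f(x)-A^{\rm T}y^{\rm E}(x).$$

A *PAS trajectory* is a maximal forward solution of

$$\dot x=-H(x)^{-1}z^{\rm E}(x),\qquad x(0)=x^0\in S_{\rm I}. \tag{2.1}$$

Solutions exist by Peano's theorem, and our results apply to each of them. For linear $f$ and $F=-\sum w_j\ln x_j$, these are the $w$-PAS trajectories of [1], with $\mu=1/t$ up to a shift of $t$. Multiplying $w$ by a constant only rescales time.

Put $s^0=s(x^0)$, $\phi(t)=f(x(t))-f^*$ and $\sigma(t)=\|\dot x\|_x$. Since $A\dot x=0$,

$$\frac{d}{dt}s(x)=z^{\rm E}(x)\equiv\nabla f(x),\qquad \dot\phi=-\sigma^2. \tag{2.2}$$

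**Proposition 2.1.** *Under Assumption 2.1(a), every PAS trajectory is defined for all $t\ge0$.*

**Proof.** Suppose that its interval of definition is $[0,T)$ with $T<\infty$. By (2.2), $\int_0^T\sigma\le(T\phi(0))^{1/2}$. Choose $t_0$ with $\int_{t_0}^T\sigma<\frac14$. As long as $\|x-x(t_0)\|_{x(t_0)}\le\frac12$, (F3) gives $\|\dot x\|_{x(t_0)}\le2\sigma$. The trajectory therefore stays in this compact subset of $S_{\rm I}$ and can be continued, a contradiction. □

Fix $\bar x\in S_{\rm O}$, and let $c=\nabla f(\bar x)$ and $\ell(x)=c^{\rm T}(x-\bar x)$. Then $\ell\ge0$ on $S_{\rm F}$. The dual optimal set is the set of multipliers

$$T_{\rm O}=\{z\in K^*;\ z\equiv c,\ z^{\rm T}\bar x=0\}.$$

Note that $z^{\rm T}x=\ell(x)$ for $z\in T_{\rm O}$ and $x\in S_{\rm F}$.

**Assumption 2.2** (separable leading term). There are a matrix $M$ and a convex $C^1$ function $g:\mathbb R^k\to\mathbb R$ such that

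$$f(x)=f^*+\ell(x)+g(u),\qquad u=M(x-\bar x),\qquad x\in S_{\rm F}.$$

Moreover, $\mathbb R^k$ splits into blocks $U=(U_1,\dots,U_r)$ with degrees $d_1,\dots,d_r>1$ such that, for $\Lambda=\operatorname{diag}(I/d_1,\dots,I/d_r)$ and every $U$,

$$g^t(U):=t\,g(t^{-\Lambda}U)\ \longrightarrow\ g^\infty(U):=\sum_{j=1}^r g_j(U_j)\qquad(t\to\infty).$$

Each $g_j$ is definable, convex, $C^1$, positively homogeneous of degree $d_j$, and positive away from $0$.

Neither $f$ nor $g$ has to be definable, and no rank condition is placed on $M$.

By convexity, $g^t\to g^\infty$ and $\nabla g^t\to\nabla g^\infty$ uniformly on compact sets [20, Theorems 10.8 and 25.7]. Any $u\ne0$ equals $t^{-\Lambda}U$ with $t=1/g^\infty(u)$ and $g^\infty(U)=1$. Hence, near $u=0$,

$$|u_j|^{d_j}\le Cg(u),\qquad |\nabla_jg(u)|\le Cg(u)^{1-1/d_j}. \tag{2.3}$$

Since $g$ is convex and $g(0)=0$, it is positive away from $0$ and has bounded level sets. Thus (2.3) holds on every compact set, with a suitable $C$. Also, $S_{\rm O}=\{x\in S_{\rm F};\ \ell(x)=0,\ u=0\}$.

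The next result gives classes of objectives that satisfy the assumption. The weighted Taylor expansion in part (b) is due to Schulz [21].

**Proposition 2.2.** *Assumption 2.2 holds in each of the following cases.*

(a) *$f(x)=c_0^{\rm T}x+\sum_j\varphi_j(M_jx)$, where each $\varphi_j$ is finite and convex and is one of the following: a $C^2$ function with positive definite Hessian; a nonaffine analytic function of one variable; or $|\tau-\tau_j|^{p_j}$ with $p_j>1$. This includes all linear and convex quadratic functions.*

(b) *$f$ is analytic, and the distinct finite orders of vanishing at $\tau=0$ of the functions $f(\bar x+\tau h)-f^*-\tau c^{\rm T}h$, $h\in\ker A$, have pairwise coprime halves. This includes all convex polynomials of degree at most six.*

**Proof.** (a) Let $M$ have the blocks $M_j$, and let $g$ be the sum of the remainders

$$\varphi_j(M_j\bar x+u_j)-\varphi_j(M_j\bar x)-\nabla\varphi_j(M_j\bar x)^{\rm T}u_j .$$

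Each remainder is $g_j(u_j)+o(|u_j|^{d_j})$, where $g_j$ is a positive definite quadratic form or a positive multiple of $|u_j|^{d_j}$. For linear $f$, take $M=0$ and $g(u)=u^2$.

(b) Put $g(h)=f(\bar x+h)-f^*-c^{\rm T}h\ge0$ on $\ker A$. We may assume that $g$ is not identically zero. The finite orders $d_1<\dots<d_r$ are even; write $d_j=2m_j$.

By convexity, the directions of order at least $d_j$ form a subspace $L_j$. The directions along which $g$ vanishes identically form a subspace $L_{r+1}$, and $g$ is invariant under translation by $L_{r+1}$. Choose a complement of $L_{j+1}$ in $L_j$, with coordinates $u_j$, and regard $g$ as a function of $(u_1,\dots,u_r)$.

Convexity gives $g(u)\le C\sum|u_j|^{d_j}$ near $0$, so $g^t(U)$ stays bounded as $t\to\infty$. Give $u_j$ the weight $1/d_j$. Then the Taylor series of $g$ has no terms of weight less than one, and $g^t$ tends to the sum $g^\infty$ of its terms of weight one. This polynomial is convex. Its restriction $g_j$ to block $j$ is positive definite, because every nonzero direction in that block has order exactly $d_j$.

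It remains to exclude mixed terms. If a monomial of $g^\infty$ has degree $a_j$ in $u_j$, then $\sum a_j/m_j=2$, and coprimality forces $m_j\mid a_j$. Hence $g^\infty$ is $\sum g_j$ plus forms $R_{ij}(u_i,u_j)$ of bidegree $(m_i,m_j)$, one for each pair of blocks. Label a pair so that $m_j$ is odd and $m_i\ge2$. With the other blocks set to zero, convexity gives

$$\nabla^2g_i(u_i)+\tau^{m_j}\nabla^2_{u_i}R_{ij}(u_i,u_j)\succeq0\qquad\text{for all }\tau\in\mathbb R .$$

So $\nabla^2_{u_i}R_{ij}=0$, and $R_{ij}=0$ because $m_i\ge2$. For a polynomial of degree at most six, the $m_j$ lie in $\{1,2,3\}$. □

Assumptions 2.1 and 2.2 are in force from here to the end of Section 5. Limits are taken as $t\to\infty$, estimates are for large $t$, and constants do not depend on $t$.

Define

$$G(U)=\sum_j d_jg_j(U_j),\qquad\text{so that}\qquad \Lambda\nabla G=\nabla g^\infty, \tag{2.4}$$

and consider the family of barrier problems

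$$(\mathrm P_t)\qquad \min\{\,t\,[\ell(x)+G(M(x-\bar x))]+D(x,x^0);\ x\in S_{\rm I}\}.$$

The bracket is nonnegative. The function $D(\cdot,x^0)$ is strictly convex, with compact level sets in $\operatorname{int}K$. So $(\mathrm P_t)$ has a unique solution $\hat x(t)$, and this solution is definable.

Call a pair $(x,v)\in S_{\rm I}\times\mathbb R^k$ *admissible at $t$* if

$$s(x)\equiv s^0+tc+M^{\rm T}v. \tag{2.5}$$

To such a pair we attach the quantities

$$u=M(x-\bar x),\qquad U=t^{\Lambda}u,\qquad V=t^{-\Lambda}v,\qquad J=t\ell(x)+V^{\rm T}\Lambda U .$$

By the optimality conditions of $(\mathrm P_t)$, the point $\hat x$ is admissible with $\hat v=t\nabla G(\hat u)$. Its attached quantities carry hats. By (2.2), the trajectory is admissible with $v(t)=\int_0^t\nabla g(u)\,d\tau$. For these two curves we have, respectively,

$$\hat V=\nabla G(\hat U),\qquad V'=\nabla g^t(U)-\Lambda V. \tag{2.6}$$

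**Proposition 2.3.** *Let $\hat z=s(\hat x)/t$. The functions $\hat x$, $\hat z$, $\hat U$, $\hat V$ and $t\ell(\hat x)$ have finite limits $x^*$, $z^*$, $U^*$, $V^*$ and $\ell^*$. Moreover, $x^*\in\operatorname{ri}S_{\rm O}$, $z^*\in\operatorname{ri}T_{\rm O}$, and*

$$\gamma:=\ell^*+g^\infty(U^*)\in[0,\nu].$$

**Proof.** Let $\tilde x\in S_{\rm O}$. Multiplying (2.5) by $\hat x-\tilde x$ and using (F1) and Euler's identity, we get

$$s(\hat x)^{\rm T}\tilde x+(s^0)^{\rm T}\hat x+t\ell(\hat x)+\sum_j d_j^2g_j(\hat U_j)=\nu+(s^0)^{\rm T}\tilde x. \tag{2.7}$$

All terms on the left are nonnegative, hence bounded. It follows that $\hat x$, $t\ell(\hat x)$, $\hat U$ and $\hat V$ are bounded, and that $\hat v=o(t)$. Multiplying (2.5) by $x^0-\bar x$ gives $s(\hat x)^{\rm T}x^0=O(t)$. Since $x^0\in\operatorname{int}K$, the function $\hat z$ is bounded too. The limits exist by (T1).

Since $\ell(\hat x)\to0$ and $\hat u\to0$, we have $x^*\in S_{\rm O}$. Dividing (2.5) and (2.7) by $t$ shows that $z^*\in T_{\rm O}$. Taking $\tilde x=x^*$ in (2.7) gives $\gamma\le\nu$.

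By (F2) and (2.7), $\|\tilde x\|_{\hat x}$ is bounded. So (F3) gives $\hat x-\varepsilon\tilde x\in K$ for some fixed $\varepsilon>0$, and hence $x^*-\varepsilon\tilde x\in K$. Therefore $x^*+\varepsilon(x^*-\tilde x)\in S_{\rm O}$. As $\tilde x$ was arbitrary, $x^*\in\operatorname{ri}S_{\rm O}$.

For $\tilde z\in T_{\rm O}$ and $h\in K$, (F2) gives

$$\tilde z^{\rm T}h\le(\tilde z^{\rm T}\hat x)\,s(\hat x)^{\rm T}h=t\ell(\hat x)\,\hat z^{\rm T}h .$$

Hence $z^*-\varepsilon\tilde z\in K^*$ for some $\varepsilon>0$, and $z^*\in\operatorname{ri}T_{\rm O}$ follows in the same way. □

## 3. Limiting behavior of the PAS trajectories

We now prove that the Bregman distance

$$\Delta=D(\hat x(t),x)$$

tends to zero along the trajectory. Bregman distances to a fixed point are the standard Lyapunov functions for such flows [2]. Here the reference point moves, and we first compute the effect of its motion.

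For any two $C^1$ curves in $\operatorname{int}K$, direct differentiation gives

$$\frac{d}{dt}D(\tilde x,x)=(s(x)-s(\tilde x))^{\rm T}\dot{\tilde x}+\Big(\frac{d}{dt}s(x)\Big)^{\rm T}(\tilde x-x). \tag{3.1}$$

**Lemma 3.1.** *Every $C^1$ curve of admissible pairs satisfies*

$$0\le\Delta\le(V-\hat V)^{\rm T}(\hat U-U), \tag{3.2}$$

$$\Delta'=(V-\hat V)^{\rm T}(\hat U'-\Lambda\hat U)+t\,(c+M^{\rm T}\dot v)^{\rm T}(\hat x-x), \tag{3.3}$$

$$\Delta'=(V-\hat V)^{\rm T}\hat U'+(V')^{\rm T}(\hat U-U)+\hat J-J. \tag{3.4}$$

**Proof.** By (2.5), $s(x)-s(\hat x)\equiv M^{\rm T}(v-\hat v)$. The right side of (3.2) therefore equals $D(\hat x,x)+D(x,\hat x)$.

Relation (3.3) follows from (3.1), because $t\,t^{\Lambda}\dot{\hat u}=\hat U'-\Lambda\hat U$. Since $t\,t^{-\Lambda}\dot v=V'+\Lambda V$, the last term of (3.3) is

$$t\ell(\hat x)-t\ell(x)+(V'+\Lambda V)^{\rm T}(\hat U-U).$$

The two terms $V^{\rm T}\Lambda\hat U$ cancel, which leaves (3.4). □

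From now on, unless stated otherwise, $(x,v)$ is the pair given by the trajectory. Put $\rho=t\phi$.

**Lemma 3.2.** *The functions $\Delta$, $\rho$, $U$, $V$ and $V'$ are bounded.*

**Proof.** Since $g(u)\le\phi\le\phi(0)$, the vector $u$ stays in a compact set. Let $\lambda=\min_j1/d_j$. From (2.3) and $tg(u)\le\rho$ we get

$$|U|\le C(1+\rho),\qquad |V'+\Lambda V|\le C(1+\rho^{1-\lambda}). \tag{3.5}$$

Thus $|V|'\le-\lambda|V|+C(1+\rho^{1-\lambda})$ almost everywhere.

By convexity, the last term of (3.3) satisfies

$$t\nabla f(x)^{\rm T}(\hat x-x)\le t(f(\hat x)-f(x))=t\ell(\hat x)+g^t(\hat U)-\rho .$$

Proposition 2.3 and (T1) now give $\Delta'\le C_1(1+|V|)-\rho$. Hence the locally Lipschitz function $\Psi=\Delta+(C_1+1)|V|/\lambda$ satisfies

$$\Psi'\le C_2-|V|-\rho/2\qquad\text{almost everywhere.} \tag{3.6}$$

By (3.2) and (3.5), $\Psi\le C(1+|V|)(1+\rho)$. So the right side of (3.6) is negative whenever $\Psi$ exceeds a certain constant. It follows that $\Psi$, $\Delta$ and $V$ are bounded.

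Integrating (3.6) over $[t/2,t]$ with respect to $d\tau/\tau$ shows that $\int_{t/2}^t\phi\,d\tau$ is bounded. Since $\phi$ is nonincreasing, this integral is at least $\rho(t)/2$. So $\rho$ is bounded, and (3.5) completes the proof. □

We do not know that the trajectory is definable, so (T1) cannot be applied to it. We apply (T1) instead to every bounded definable curve of admissible pairs. Testing a uniform estimate on definable curves is a familiar device in the study of gradient trajectories; see [13].

**Lemma 3.3.** $J-\hat J\to0$.

**Proof.** Let $R$ be a bound for $\Delta+|U|+|V|$ along the trajectory, and let $\varepsilon>0$. Let $Q_t$ be the set of all pairs admissible at $t$ for which

$$\Delta+|U|+|V|\le R,\qquad |J-\hat J|\ge\varepsilon .$$

This family is definable, since it involves only $F$, $G$ and constant data.

Suppose that $Q_t$ is nonempty for arbitrarily large $t$. By (T2) there is a definable curve in $Q_t$, and it is $C^1$ for large $t$. Along this curve, (T1) gives $\Delta'\to0$ and $V'\to0$. Also $\hat U'\to0$. Then (3.4) gives $J-\hat J\to0$, contrary to the definition of $Q_t$. Hence $Q_t$ is empty for large $t$. □

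**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, every PAS trajectory satisfies*

$$\|x(t)-\hat x(t)\|_{\hat x(t)}\to0,\qquad x(t)\to x^*\in\operatorname{ri}S_{\rm O}.$$

*In addition, $V\to V^*$ and $t\ell(x)\to\ell^*$.*

**Proof.** We use the following observation about a differentiable convex function $\psi$:

$$\psi(a)-\psi(b)=\nabla\psi(b)^{\rm T}(a-b)\ \Longrightarrow\ \nabla\psi(a)=\nabla\psi(b). \tag{3.7}$$

It holds because $a$ then minimizes $\psi-\nabla\psi(b)^{\rm T}(\cdot)$. Its hypothesis is satisfied whenever $(\nabla\psi(a)-\nabla\psi(b))^{\rm T}(a-b)=0$.

Since $G$ grows superlinearly, its convex conjugate $G^*$ is finite. Define the locally Lipschitz function

$$\mathcal E=\Delta+\big[G^*(V)+G(U^*)-V^{\rm T}U^*\big].$$

The bracket is nonnegative and vanishes exactly when $V=\nabla G(U^*)=V^*$.

For each $t$ choose $\tilde U\in\partial G^*(V)$. Then $\tilde U$ is bounded and $V=\nabla G(\tilde U)$. By (2.4), (2.6) and Lemma 3.2,

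$$V'=\nabla g^\infty(U)-\nabla g^\infty(\tilde U)+o(1).$$

Wherever $G^*(V(t))$ is differentiable, we have $(G^*(V))'=\tilde U^{\rm T}V'$. So (3.4) and Lemmas 3.2 and 3.3 give, almost everywhere,

$$\mathcal E'=(V')^{\rm T}(\tilde U-U)+o(1)=-\Gamma+o(1), \tag{3.8}$$

where

$$\Gamma=(\nabla g^\infty(U)-\nabla g^\infty(\tilde U))^{\rm T}(U-\tilde U)\ge0 .$$

We claim that $\mathcal E(t_i)\to0$ whenever $t_i\to\infty$ and $\Gamma(t_i)\to0$. It suffices to consider subsequences along which $U\to U^1$ and $\tilde U\to U^2$. By (3.7), $\nabla g^\infty(U^1)=\nabla g^\infty(U^2)$, so $V(t_i)\to\nabla G(U^1)$. Then (3.2) gives

$$0\le\limsup\Delta(t_i)\le-(\nabla G(U^1)-\nabla G(U^*))^{\rm T}(U^1-U^*)\le0 .$$

Thus $\Delta(t_i)\to0$, and $\nabla G(U^1)=V^*$ by (3.7). This proves the claim.

By the claim and (3.8), for every $\varepsilon>0$ there is an $\eta>0$ such that $\mathcal E'\le-\eta$ at almost all large $t$ with $\mathcal E\ge\varepsilon$. Since $\int^\infty dt/t=\infty$, it follows that $\mathcal E\to0$. Hence $V\to V^*$ and $\Delta\to0$. By (F4) and (F3), $\|x-\hat x\|_{\hat x}\to0$.

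Finally, (F2) gives

$$|z^{\rm T}(x-\hat x)|\le(z^{\rm T}\hat x)\,\|x-\hat x\|_{\hat x}\qquad\text{for all }z\in K^* .$$

Since $K^*$ spans $\mathbb R^n$, we get $x\to x^*$. The choice $z=z^*$ gives $t\ell(x)\to\ell^*$. □

The next result determines the objective value to first order.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2,*

$$t\,(f(x(t))-f^*)\to\gamma,\qquad \nabla g^t(U)\to\nabla g^\infty(U^*).$$

**Proof.** Recall that $\Lambda V^*=\nabla g^\infty(U^*)$. Lemma 3.3 and Theorem 3.1 therefore give $\nabla g^\infty(U^*)^{\rm T}(U-U^*)\to0$. Consequently,

$$\rho=t\ell(x)+g^t(U)=\gamma+\beta+o(1),$$

where

$$\beta=g^\infty(U)-g^\infty(U^*)-\nabla g^\infty(U^*)^{\rm T}(U-U^*)\ge0 .$$

In particular, $\liminf\rho\ge\gamma$. Using convexity twice, and then $\nabla g^\infty(\tilde U)=\Lambda V\to\nabla g^\infty(U^*)$, we get

$$\begin{aligned}\Gamma&\ge g^\infty(U)-g^\infty(\tilde U)-\nabla g^\infty(\tilde U)^{\rm T}(U-\tilde U)\\&\ge g^\infty(U)-g^\infty(U^*)-\nabla g^\infty(\tilde U)^{\rm T}(U-U^*)=\beta+o(1).\end{aligned}$$

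So $\rho\le\gamma-\mathcal E'+o(1)$ almost everywhere, by (3.8). Fix $\theta>1$ and integrate over $[t/\theta,t]$ with respect to $d\tau/\tau$. Since $\phi$ is nonincreasing and $\mathcal E\to0$,

$$(1-1/\theta)\rho(t)\le\int_{t/\theta}^t\phi\,d\tau\le\gamma\ln\theta+o(1).$$

Letting $t\to\infty$ and then $\theta\downarrow1$ gives $\limsup\rho\le\gamma$. Hence $\rho\to\gamma$ and $\beta\to0$. The second assertion follows by applying (3.7) to the accumulation points of $U$. □

## 4. Limiting behavior of the derivatives and of the dual estimates

By (2.2), $(s(x(t))-s^0)/t$ is the time average of the dual estimates. To obtain convergence of the estimates themselves, we must compare $\dot x$ with $\dot{\hat x}$. We begin with the speed of the trajectory.

**Lemma 4.1.** $t^2\sigma(t)^2\to\gamma$.

**Proof.** Apply (3.1) with $\tilde x(t)=x(t+\varepsilon)$. By convexity and (2.1),

$$\nabla f(x)^{\rm T}(\tilde x-x)\le\nabla f(\tilde x)^{\rm T}(\tilde x-x)=-\dot{\tilde x}^{\rm T}H(\tilde x)(\tilde x-x).$$

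Therefore, as $\varepsilon\downarrow0$, uniformly on compact time intervals,

$$\begin{aligned}\frac{d}{dt}D(\tilde x,x)&\le-[\nabla F(x)-\nabla F(\tilde x)-H(\tilde x)(x-\tilde x)]^{\rm T}\dot{\tilde x}\\&=-\tfrac12\varepsilon^2\nabla^3F(x)[\dot x,\dot x,\dot x]+o(\varepsilon^2)\le\varepsilon^2\sigma^3+o(\varepsilon^2).\end{aligned}$$

Also $D(\tilde x,x)=\frac12\varepsilon^2\sigma^2+o(\varepsilon^2)$. Integration gives

$$\sigma(t_2)^2-\sigma(t_1)^2\le2\int_{t_1}^{t_2}\sigma^3\,d\tau\qquad(t_1<t_2).$$

For each $\eta>0$, the continuous function $t+(\sigma^2+\eta)^{-1/2}$ thus has nonnegative lower right Dini derivative, and so is nondecreasing. Letting $\eta\downarrow0$ shows that $t+1/\sigma(t)$ is nondecreasing, with the convention $1/0=\infty$.

Put $q=1/(t\sigma(t))$ and fix $\delta\in(0,1)$. On $[t-\delta t,t]$ we have $1/\sigma\le t(q+\delta)$. By (2.2) and Theorem 3.2,

$$\frac{\delta}{(q+\delta)^2}\le t\,[\phi(t-\delta t)-\phi(t)]\to\frac{\gamma\delta}{1-\delta}.$$

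Letting $\delta\downarrow0$ gives $\liminf q\ge\gamma^{-1/2}$. This settles the case $\gamma=0$.

Let $\gamma>0$. On $[t,t+\delta t]$ we have $1/\sigma\ge t(q-\delta)$. Whenever $q>\delta$, it follows that

$$\frac{\delta}{(q-\delta)^2}\ge t\,[\phi(t)-\phi(t+\delta t)]\to\frac{\gamma\delta}{1+\delta}.$$

Letting $\delta\downarrow0$ gives $\limsup q\le\gamma^{-1/2}$. □

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, $t\,\|\dot x(t)-\dot{\hat x}(t)\|_{\hat x(t)}\to0$.*

**Proof.** By (T1),

$$t^2c^{\rm T}\dot{\hat x}=(t\ell(\hat x))'-t\ell(\hat x)\to-\ell^*,$$

$$\hat U'-\Lambda\hat U\to-\Lambda U^*,\qquad \hat V'+\Lambda\hat V\to\nabla g^\infty(U^*).$$

Euler's identity gives $\nabla g^\infty(U^*)^{\rm T}\Lambda U^*=g^\infty(U^*)$. Differentiating (2.5) gives $H(\hat x)\dot{\hat x}\equiv-c-M^{\rm T}\dot{\hat v}$, so

$$t^2\|\dot{\hat x}\|_{\hat x}^2=-t^2c^{\rm T}\dot{\hat x}-(\hat V'+\Lambda\hat V)^{\rm T}(\hat U'-\Lambda\hat U)\to\gamma. \tag{4.1}$$

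Similarly, $H(x)\dot x\equiv-c-M^{\rm T}\nabla g(u)$, and Theorem 3.2 gives

$$t^2\dot x^{\rm T}H(x)\dot{\hat x}=-t^2c^{\rm T}\dot{\hat x}-\nabla g^t(U)^{\rm T}(\hat U'-\Lambda\hat U)\to\gamma .$$

By Theorem 3.1 and (F3), the norms at $x$ and at $\hat x$ agree up to a factor $1+o(1)$. Together with Lemma 4.1, this yields

$$t^2\|\dot x-\dot{\hat x}\|_x^2\to\gamma-2\gamma+\gamma=0,$$

and the same limit holds for the norm at $\hat x$. □

We can now prove our main result.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, along every PAS trajectory,*

$$\big(x(t),\,y^{\rm E}(x(t)),\,z^{\rm E}(x(t))\big)\to(x^*,y^*,z^*).$$

*Here $x^*\in\operatorname{ri}S_{\rm O}$ and $z^*\in\operatorname{ri}T_{\rm O}$ are the limits of the primal and dual paths $\hat x$ and $\hat z$ of $(\mathrm P_t)$, and $A^{\rm T}y^*=\nabla f(x^*)-z^*$. Moreover, $z^{\rm E}(x(t))^{\rm T}\tilde x=o(1/t)$ for every $\tilde x\in S_{\rm O}$.*

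**Proof.** We have $\frac{d}{dt}s(\hat x)=\hat z+\hat z'$, which tends to $z^*$ by (T1). Let

$$e=z^{\rm E}(x)-\frac{d}{dt}s(\hat x)=H(x)(\dot{\hat x}-\dot x)+(H(\hat x)-H(x))\dot{\hat x}.$$

By Theorems 3.1 and 4.1, (4.1) and (F3), $t\|e\|_{\hat x}^*\to0$. So (F2) gives

$$|e^{\rm T}h|\le o(1/t)\,s(\hat x)^{\rm T}h\qquad\text{for all }h\in K. \tag{4.2}$$

Since $s(\hat x)=O(t)$ and $K$ spans $\mathbb R^n$, we get $e\to0$. Hence $z^{\rm E}\to z^*$. The estimates $y^{\rm E}$ converge because $A$ has full row rank.

For $\tilde x\in S_{\rm O}$, the function $s(\hat x)^{\rm T}\tilde x$ is definable and, by (2.7), bounded. Its derivative is $o(1/t)$ by (T1), and $e^{\rm T}\tilde x=o(1/t)$ by (4.2). This proves the last assertion. □

For linear $f$, the last assertion reads $f^*-b^{\rm T}y^{\rm E}=o(1/t)$. Together with Theorem 3.2, it extends the rate statements of [1, Theorem 5.5].

## 5. The limits as centers of the optimal sets

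In this section we identify $x^*$ and $z^*$ for the two classical barriers. For $\tilde x\in S_{\rm O}$ and $\tilde z\in T_{\rm O}$, relation (2.5) and the equality $\tilde z^{\rm T}\hat x=\ell(\hat x)$ give

$$(s(\hat x)-s^0)^{\rm T}(\tilde x-x^*)=0,\qquad t\hat x^{\rm T}(\tilde z-z^*)=0. \tag{5.1}$$

We pass to the limit in these relations, as is customary for central paths.

**Theorem 5.1.** *Let $K$ be the nonnegative orthant and $F=-\sum w_j\ln x_j$, and let Assumptions 2.1 and 2.2 hold. Let $B$ and $N$ be the sets of coordinates that are not identically zero on $S_{\rm O}$ and $T_{\rm O}$, respectively. Then:*

(a) *$x^*$ maximizes $\sum_{j\in B}w_j(\ln x_j-x_j/x_j^0)$ over $S_{\rm O}$.*

(b) *$z^*$ maximizes $\sum_{j\in N}w_j\ln z_j$ over $T_{\rm O}$.*

**Proof.** Since the limits are relative interior points, $x_B^*>0$ and $z_N^*>0$. Thus $s_j(\hat x)\to w_j/x_j^*$ for $j\in B$, and $t\hat x_j=w_j/\hat z_j\to w_j/z_j^*$ for $j\in N$. In the limit, (5.1) gives the optimality conditions of the two concave maximization problems. □

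For linear $f$, Theorems 4.2 and 5.1 recover Theorems 3.2 and 4.1 of [1], without assuming that the optimal set is bounded. For nonlinear $f$, the sets $B$ and $N$ need not cover all coordinates.

**Theorem 5.2.** *Let $K$ be the cone of positive semidefinite matrices of order $\nu$ and $F=-\ln\det$, and let Assumptions 2.1 and 2.2 hold. Suppose that $x+z\succ0$ for some $x\in S_{\rm O}$ and $z\in T_{\rm O}$. Then, in a suitable orthonormal basis, $S_{\rm O}$ and $T_{\rm O}$ are supported on complementary diagonal blocks $B$ and $N$, and:*

(a) *$x^*$ maximizes $\ln\det x_{BB}-\operatorname{tr}((x^0)^{-1}x)$ over $S_{\rm O}$.*

(b) *$z^*$ maximizes $\ln\det z_{NN}$ over $T_{\rm O}$.*

**Proof.** Relative interior points have maximal range, so $x^*+z^*\succ0$. Also $x^*z^*=0$. This gives the block structure, with $x^*_{BB}\succ0$ and $z^*_{NN}\succ0$.

Since $s(\hat x)=\hat x^{-1}$ and $t\hat x=\hat z^{-1}$, the Schur complement formula shows that

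$$P=s(\hat x)_{BB}-(\hat x_{BB})^{-1}\succeq0,\qquad Q=t\hat x_{NN}-(\hat z_{NN})^{-1}\succeq0 .$$

By (2.7) with $\tilde x=x^*$,

$$\operatorname{tr}(s(\hat x)x^*)+\operatorname{tr}(t\hat xz^*)\le\nu+o(1).$$

As $|B|+|N|=\nu$, this means that $\operatorname{tr}(Px^*_{BB})+\operatorname{tr}(Qz^*_{NN})\le o(1)$. Hence $P\to0$ and $Q\to0$, so that

$$s(\hat x)_{BB}\to(x^*_{BB})^{-1},\qquad t\hat x_{NN}\to(z^*_{NN})^{-1}.$$

Again (5.1) gives the required optimality conditions. □

Without strict complementarity, the central path need not end at the analytic center [11]. The following example shows that the limit of the dual estimates can even depend on $x^0$. So this feature of the theorem in [1] does not extend to all cones.

**Example 5.1.** With $F=-\ln\det$, minimize $\eta$ over the positive semidefinite block diagonal matrices with blocks

$$\begin{pmatrix}\xi_1&a\\a&\eta\end{pmatrix},\qquad\begin{pmatrix}\xi_2&a\\a&\eta\end{pmatrix},\qquad(a).$$

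On these matrices, $s^0$ acts as a linear form $\pi_1\xi_1+\pi_2\xi_2+\pi_3a+\pi_4\eta$. The numbers $\pi_j=\eta^0/(\xi_j^0\eta^0-(a^0)^2)$, $j=1,2$, can take any positive values.

The lower right entry of block $j$ of $\hat z$ is $\zeta_j=\xi_j/(t(\xi_j\eta-a^2))$. Stationarity of $(\mathrm P_t)$ in $\xi_j$, $a$ and $\eta$ gives, in turn,

$$\zeta_j=\frac{1+\pi_ja^2/\eta}{t\eta},\qquad 2(\pi_1+\pi_2)\frac{a^2}{\eta}=1-\pi_3a,\qquad \zeta_1+\zeta_2=1+\frac{\pi_4}{t}.$$

Since $a\to0$, we obtain

$$\zeta_j\to\frac15\Big(2+\frac{\pi_j}{\pi_1+\pi_2}\Big).$$

By Theorem 4.2, this is also the limit of the corresponding entry of the dual estimate.

## 6. Remarks

The factors $d_j$ in $(\mathrm P_t)$ cannot be absorbed by a change of parameter. Take $f=x_1+\frac12x_2^2$ on the nonnegative quadrant, with the standard barrier. Along every PAS trajectory $x_2^2/x_1\to\frac12$, whereas this ratio equals $1$ on the ordinary central path.

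Definability of $F$ cannot simply be dropped, even for linear programs. On the orthant of $\mathbb R^3$, let

$$F=-\kappa\sum_j\ln x_j+\sin\theta,\qquad \theta=\ln(x_1/x_2).$$

For $i=2,3$, the $i$th derivative of $\sin\theta$ along $h$ is bounded by a constant times $(\sum h_j^2/x_j^2)^{i/2}$. So $F$ is a logarithmically homogeneous self-concordant barrier when $\kappa$ is large. Minimize $x_2$ subject to $x_2=x_3$. By (2.2), both

$$(\kappa-\cos\theta)/x_1\qquad\text{and}\qquad(2\kappa+\cos\theta)/x_2-t$$

are constant along a trajectory. Hence $\theta\to\infty$, and $x_1$ does not converge. The time average of $z_3^{\rm E}$ is $\kappa/(2\kappa+\cos\theta)+o(1)$, so the dual estimates do not converge either.

Separability of the leading term enters through (2.4). It makes $\Lambda^{-1}\nabla g^\infty$ the gradient of a convex function, which supplies both the barrier problem and the Lyapunov function $\mathcal E$. We make no claim for leading terms that couple variables of different degrees.

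Finally, a trajectory depends only on the restrictions of $f$ and $F$ to the affine hull of the feasible set. A problem in inequality form, with constraint $c-A^{\rm T}y\in K$, becomes an instance of (P) when written in its slack variables. When that instance satisfies Assumptions 2.1 and 2.2, Theorem 4.2 gives convergence of the dual affine scaling trajectories and of their primal estimates.
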